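\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{On the Price of Randomization for Optimal Designs\\ of Network A/B Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal design for a network A/B test is a cut of the network, and a fixed cut gives no protection against a wrong response model. We determine when this protection costs efficiency on sparse random networks. For block models and every stable design criterion, the only obstruction is imbalance among users whose neighborhoods look alike. Any value attained by a locally balanced assignment is attained, to any accuracy, by an exactly stratified sub-Gaussian design. In particular, designs with root-$n$ inference for arbitrary outcomes can be as efficient as any design that is merely consistent. We then show that the obstruction is absent for the maximum cut on all sparse networks with a positive semidefinite edge probability matrix of bounded trace. On these networks, which include Erd\H{o}s--R\'enyi networks of every fixed mean degree, a sub-Gaussian design attains the variance of the exact optimal design within a factor $1+\eps$. For the minimum bisection and for disassortative networks, the price of randomization can be positive.
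\end{abstract}

\section{Introduction}

In network A/B testing, the users who receive the two treatments are linked by a social network, and the precision of the experiment depends on how the assignment cuts that network \citep{basse,pokhilko}. \citet{zhang} expressed the usual design criteria through graph cut objectives and pointed to a conflict. An optimal cut is efficient under the assumed model, but it has too little randomness for robust inference. Rerandomization \citep{morgan} keeps the randomness, but on a large sparse network it recovers a vanishing share of the possible gain. This paper determines when the conflict is real. We first recall the objectives, and then define robustness and relate our results to earlier work.

\subsection{Graph Cut Objectives and Optimal Designs}

Let $W=\{w_{ij}\}$ be the adjacency matrix of a network with $n$ users, $m$ edges and degrees $d=(d_1,\ldots,d_n)^\top$. An \emph{assignment} is a vector $x\in\{-1,1\}^n$. A \emph{design} is a probability distribution on assignments, which may depend on $W$.

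Suppose that the responses are $y_i=\alpha+x_i\beta+\delta_i$, where the errors have covariance $\sigma^2R^{-1}$ with $R=\mathrm{diag}(d)-\rho W$ and $0<\rho<1$. Isolated users receive no weight. The weighted least squares estimator of $\beta$ has variance
\begin{equation}\label{eq:V}
V(W,x)=\sigma^2\left\{2m-\rho\,x^\top Wx-\frac{(1-\rho)(d^\top x)^2}{2m}\right\}^{-1}.
\end{equation}
This is Scenario I of \citet{zhang}. It calls for a maximum cut, that is, a small value of $x^\top Wx$, with $\one^\top x$ and $d^\top x$ close to zero. Other models lead to other objectives. Keeping neighbors in the same arm calls for a large value of $x^\top Wx$, and under linear interference the information matrix involves both $x^\top Wx$ and $\|Wx\|^2$.

We treat the balance constraints through stratification. Given a partition of the users into strata, $x$ is \emph{stratified} if $|\sum_{i\in S}x_i|\le1$ for every stratum $S$. \citet{zhang} sorts the users by degree and pairs consecutive users, leaving out the first if $n$ is odd. For each $k$, merge into one stratum the pairs whose two members both have degree $k$. Let each remaining pair, and the unpaired user, be a stratum of its own. This \emph{degree stratification} has at most $2d_{\max}+2$ strata, and its stratified assignments satisfy
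\begin{equation}\label{eq:bal}
|\one^\top x|\le1,\qquad |d^\top x|\le d_{\max}.
\end{equation}

\subsection{Robust Designs for Network A/B Testing}

Now drop the error model, and let $y_i=\mu_i+x_i\beta_i$ for arbitrary fixed numbers $\mu_i,\beta_i$, which may depend on the network. The estimator $x^\top y/n$ of the average effect has error $x^\top\mu/n$. Its largest mean squared error over $\|\mu\|^2\le n$ is $\lambda_{\max}(\Sigma)/n$, where $\Sigma=\E(xx^\top)$ under the design. We call a sequence of designs \emph{consistent} if this quantity tends to zero. We call a design \emph{$K$-robust} if it is sub-Gaussian:
\begin{equation}\label{eq:robust}
\E\exp(v^\top x)\le\exp(K\|v\|^2/2)\qquad\text{for all }v\in\R^n.
\end{equation}
Independent coin flips are $1$-robust. A $K$-robust design has $\E x=0$ and $\Sigma\preceq KI$, and for $\|\mu\|^2\le n$ it gives the finite-sample bound
\[
\PP\big(|x^\top\mu/n|\ge s\big)\le2\exp\{-ns^2/(2K)\}.
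\]
It also protects the weighted estimator behind \eqref{eq:V}. With a common effect $\beta$, the error of that estimator is $\sigma^{-2}V(W,x)\,x^\top\tilde R\mu$, where $\tilde R=R-R\one\one^\top R/(\one^\top R\one)$, and \eqref{eq:robust} controls the last factor.

Our two main results are as follows. Theorem~\ref{thm:main} shows that, on sparse block models, consistent designs and $K$-robust designs reach the same values of every stable criterion, and it characterizes these values by a local balance condition. Theorem~\ref{thm:cut} shows that, for the maximum cut on assortative networks, they reach the unconstrained optimum.

The trade-off between efficiency and robustness is well studied for linear covariate imbalance, where the Gram--Schmidt walk of \citet{harshaw} gives sub-Gaussian designs. For networks, \citet{thiya} trade a cut objective against norms of $\Sigma$ by semidefinite programming and Gaussian rounding. These methods are not shown to reach the combinatorial optimum. On sparse random graphs that optimum has been studied mostly at large degree. \citet{dms} found its value, and \citet{ams} approached it on regular graphs by local algorithms, under a hypothesis on the Sherrington--Kirkpatrick model. At fixed degree, \citet{aronow} proved that the single constraint $\one^\top x=0$ is asymptotically free on random regular graphs.

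The closest results concern disorder chaos, the instability of optimizers under small perturbations \citep{chatterjee,chl}. \citet{cp} proved chaos for the maximum bisection and deduced that there are exponentially many nearly orthogonal near-optimizers; see also \citet{hpp}. Their degree must be large in terms of the accuracy. \citet{cks} treat diluted spin glasses at fixed degree, using the sign symmetry of the couplings, which a cut objective lacks. We use the symmetry under relabeling of users instead. It is available at every degree and for every criterion.

\section{A Random Design Algorithm for Network A/B Testing}

We first describe a procedure that turns an optimizer into a random design. Its rounding step is the pivotal method of \citet{deville} and \citet{srinivasan}.

\begin{alg}\label{alg:round}
The input is $z\in[-1,1]^n$ with sum zero on every stratum.
\begin{itemize}
\item[\bf Step 1:] While some stratum has two coordinates $z_i,z_j\in(-1,1)$, replace them by $z_i+s$ and $z_j-s$. Here $s$ has mean zero and takes the two extreme values that keep both coordinates in $[-1,1]$.
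\item[\bf Step 2:] Round each remaining coordinate to $\pm1$, independently and without changing its mean.
\end{itemize}
\end{alg}

Suppose that $W$ is modeled as having independent edges with probabilities $p_{ij}$. A \emph{$t$-perturbation} of $W$ keeps each entry $w_{ij}$, $i<j$, with probability $t$ and otherwise redraws it from the model, independently over pairs. A \emph{rule} is any procedure, possibly randomized, that takes a network and returns an assignment. An exact max-cut solver is an example.

\begin{alg}\label{alg:design}
The inputs are $W$, a stratification, a rule, $t\in(0,1)$ and an integer $N\ge1$.
\begin{itemize}
\item[\bf Step 1:] Apply the rule to $N$ independent $t$-perturbations of $W$, obtaining $x^{1},\ldots,x^{N}$.
\item[\bf Step 2:] For $k=1,\ldots,N$, let $z^k$ maximize $z^\top x^k$ over all $z\in[-1,1]^n$ that sum to zero on every stratum and are orthogonal to $z^1,\ldots,z^{k-1}$.
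\item[\bf Step 3:] Choose $k$ uniformly, round $z^k$ by Algorithm~\ref{alg:round}, and multiply the result by a uniform random sign.
\end{itemize}
\end{alg}

The cost is $N$ calls to the rule and $N$ linear programs. The robustness of the output does not depend on the network model being correct.

\begin{proposition}\label{prop:alg}
For every network and every rule, the output of Algorithm~\ref{alg:design} is stratified and satisfies $\E x=0$ and $\Sigma\preceq(2+n/N)I$.
\end{proposition}

To bound $\Sigma$ we need $N$ proportional to $n$, so that Step 2 imposes linearly many constraints. The next section shows that they can be met at almost no cost.

\section{Asymptotic Results on the Price of Randomization}

We write ``whp'' for ``with probability tending to one as $n\to\infty$''. Fix a symmetric $q\times q$ matrix $\kappa$ with nonnegative entries. In the \emph{block model}, user $i$ has a given block $a(i)\in\{1,\ldots,q\}$, and the edges are independent with $p_{ij}=\kappa_{a(i)a(j)}/n$. The block sizes are arbitrary. A \emph{relabeling} is a permutation of the users that preserves blocks.

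A \emph{criterion} is a real function $\Phi(W,x)$ that is unchanged when $x$ is replaced by $-x$, and when $W$ and $x$ are relabeled together. It is \emph{stable} if there are sets $\mathcal G_n$ of networks, with $W\in\mathcal G_n$ whp, that have the following property. For every $\eps>0$ there is $\eta>0$ such that
\begin{equation}\label{eq:stable}
|\Phi(W,x)-\Phi(W',x')|\le\eps
\end{equation}
whenever $W,W'\in\mathcal G_n$ differ in at most $\eta n$ edges and $x,x'$ differ in at most $\eta n$ coordinates. The quantities $x^\top Wx/n$ and $\|Wx\|^2/n$, and continuous functions of them, are stable. To see this, take $\mathcal G_n=\{\sum_id_i^4\le Cn\}$ with $C$ large and apply H\"older's inequality.

The \emph{$r$-neighborhood} of user $i$ is the graph, rooted at $i$, formed by the edges that have an endpoint at distance less than $r$ from $i$. Its \emph{type} $\tau$ consists of $r$ and the isomorphism class of this rooted graph, with vertices marked by their blocks. Let $f_\tau(W)\in\{0,1\}^n$ indicate the users with a neighborhood of type $\tau$. A rule is \emph{locally balanced} if its output $x$ satisfies
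\[
x^\top f_\tau(W)/n\to0\quad\text{in probability, for every type }\tau.
\]
For $q=1$, the radii $r=0$ and $r=1$ ask for balance overall and within each degree. These correspond to the two constraints of \citet{zhang}. Larger radii continue that list, and our first theorem says that the continued list is complete.

\begin{theorem}\label{thm:main}
Consider a block model, a stable criterion $\Phi$ and real numbers $\phi_n$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\eps>0$, there are designs such that $\lambda_{\max}(\Sigma)/n\to0$ in probability and $\Phi(W,x)\le\phi_n+\eps$ whp.
\item[(ii)] For every $\eps>0$, there is a locally balanced rule with $\Phi(W,x)\le\phi_n+\eps$ whp.
\item[(iii)] For every $\eps>0$, there is a constant $K$ such that whp $W$ has the following property. For every partition into at most $n/K$ strata, there is a $K$-robust design all of whose assignments are stratified and satisfy $\Phi(W,x)\le\phi_n+\eps$.
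\end{itemize}
\end{theorem}

The rule in (ii) may be deterministic. Thus one good assignment that balances neighborhood types implies the existence of a whole robust design. The strata in (iii) may be chosen after seeing the network.

The theorem rests on a general form of disorder chaos. Call a rule \emph{label-invariant} if relabeling its input relabels the distribution of its output. Any rule can be made label-invariant by applying a uniform relabeling to the input and undoing it on the output. This does not change the distribution of $\Phi(W,x)$ or of $x^\top f_\tau(W)$.

\begin{proposition}\label{prop:chaos}
In a block model, let $W'$ be a $t$-perturbation of $W$. Let $x$ and $x'$ come from independent runs of a label-invariant, locally balanced rule on $W$ and $W'$. For all $t,\eps\in(0,1)$ there are $c>0$ and sets $\mathcal A_n$, with $(W,x)\in\mathcal A_n$ whp, such that for large $n$
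\[
\PP\big\{|x^\top x'|\ge\eps n,\ (W,x)\in\mathcal A_n,\ (W',x')\in\mathcal A_n\big\}\le e^{-cn}.
\]
\end{proposition}

The idea is to perturb so strongly that the edges shared by $W$ and $W'$ form mostly small trees. Isomorphic trees can be permuted freely, which decorrelates $x$ and $x'$. Log-convexity in the noise level, a device of \citet{chatterjee}, then carries this to weak perturbations. We apply it to moments of order proportional to $n$. The resulting exponential rate is what pays for linearly many constraints.

\begin{proposition}\label{prop:eff}
In a block model, suppose that a label-invariant, locally balanced rule satisfies $\Phi(W,x)\le\phi_n$ whp, where $\Phi$ is stable. For every $\eps\in(0,1)$ there are $t<1$ and $\delta>0$ with the following property. For large $n$, Algorithm~\ref{alg:design} with $N=\lfloor\delta n\rfloor$ and at most $\delta n$ strata returns an assignment with $\Phi(W,x)\le\phi_n+\eps$ with probability at least $1-\eps$.
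\end{proposition}

It remains to decide whether local balance has a cost for the objective of Scenario I. Not every maximum cut is locally balanced, since isolated users can all be put in one arm. We therefore use a smoothed optimizer.

\begin{proposition}\label{prop:gibbs}
Consider a block model with blocks of equal size and positive definite $\kappa$. For every $b>0$, the rule that draws $x$ with probability proportional to $\exp(-b\,x^\top Wx/2)$ is locally balanced.
\end{proposition}

This yields our second theorem, which needs no block structure. Let $\mathcal P_n(D)$ be the set of $n\times n$ positive semidefinite matrices $P=\{p_{ij}\}$ with nonnegative entries and trace at most $D$. The network has independent edges with probabilities $\min(p_{ij},1)$, $i<j$. This class contains the sparse Erd\H{o}s--R\'enyi model, block models with positive semidefinite $\kappa$, and Chung--Lu and random dot product models whose weights have bounded second moment.

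\begin{theorem}\label{thm:cut}
For all $D,\eps>0$ there is a constant $K$ such that the following holds whp, uniformly over $P\in\mathcal P_n(D)$. For every partition into at most $n/K$ strata, there is a $K$-robust design all of whose assignments are stratified and satisfy
\[
x^\top Wx\le\min_{x'\in\{-1,1\}^n}x'^\top Wx'+\eps n.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $P\in\mathcal P_n(D)$, and suppose that $m\ge n/D$ whp. For every $\eps>0$ there is $K=K(D,\eps)$ such that whp some $K$-robust design has all its assignments satisfying \eqref{eq:bal} and
\[
V(W,x)\le(1+\eps)\min_{x'\in\{-1,1\}^n}V(W,x')\qquad\text{for every }\rho\in(0,1).
\]
\end{corollary}

\section{Examples}

\subsection{Example I: Erd\H{o}s--R\'enyi Networks}

Let $p_{ij}=\bar d/n$, as in the synthetic networks of \citet{zhang}. A draw from the degree-paired design has $x^\top Wx=o(n)$ in probability. Rerandomization with a fixed number of draws therefore has precision $\sigma^2/V=\bar dn\{1+o(1)\}$, the same as complete randomization. The optimum is larger by a constant factor. By \citet{dms}, this factor is $1+\{2\rho P_*+o(1)\}/\sqrt{\bar d}$ as $\bar d\to\infty$, with $P_*\approx0.763$. Corollary~\ref{cor} shows that, at every fixed $\bar d$, robust designs obtain as large a share of this gain as desired.

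Two independent draws from a $K$-robust design satisfy $\PP(|x^\top x'|\ge\eta n)\le2e^{-\eta^2n/(2K)}$. Hence there are exponentially many nearly orthogonal, nearly maximum bisections. This extends the corresponding conclusion of \citet{cp} to every fixed degree and every accuracy.

The constant $K$ must grow as $\eps\to0$. For each $\ell$, whp at least $c_\ell n$ components are paths with $\ell$ vertices, where $c_\ell>0$. If $\eps<c_\ell$, every assignment in Theorem~\ref{thm:cut} alternates along at least half of them. Some path then alternates with probability at least $1/2$, which forces $K\ge\ell/2$.

\subsection{Example II: Networks Where Randomization Has a Price}

\paragraph{Disassortative networks.} Take two equal blocks with $\kappa_{11}=\kappa_{22}=0$ and $\kappa_{12}=2\bar d$. The network is bipartite, so the minimum of $x^\top Wx$ is $-2m\approx-\bar dn$. A locally balanced rule has $x^\top(\E W)x=o(n)$ in probability. Bernstein's inequality and a union bound give $\max_x|x^\top(W-\E W)x|\le C\sqrt{\bar d}\,n$ whp for $\bar d\ge1$. For large $\bar d$, consistent designs thus lose most of the gain. Positive semidefiniteness cannot be dropped from Theorem~\ref{thm:cut}.

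\paragraph{Minimum bisection.} Take an Erd\H{o}s--R\'enyi network with $1<\bar d<2\log2$. The giant component contains less than half of the users, and whp some bisection cuts no edge. Apart from an arbitrarily small fraction of users, membership in the giant component is determined by a neighborhood of fixed radius. A locally balanced rule therefore splits this component almost evenly. Every such split cuts at least $cn$ edges whp \citep{luczak}, so every consistent design does as well.

\paragraph{Deterministic networks.} Take $\sqrt n$ disjoint copies of a cubic bipartite expander with $\sqrt n$ vertices. Assigning each copy its bipartition, with independent signs, is optimal and consistent. By expansion, any nearly maximum cut is close to the bipartition or its negative on most copies. This forces $\lambda_{\max}(\Sigma)\ge c\sqrt n$. So the implication from (i) to (iii) does not hold for arbitrary sparse networks.

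\section{Conclusion}

On sparse block models, the price of randomization equals the price of balancing neighborhood types. For network correlated responses on assortative networks, this price is zero. The results are asymptotic, and the constants $K$ given by the proofs are very large. Algorithm~\ref{alg:design} reduces the construction of a design with bounded covariance to a locally balanced optimizer, but we do not give a polynomial-time optimizer. The best dependence of $K$ on $\eps$, and a central limit theorem under such designs, remain open.

\appendix
\section*{Appendix: Proofs}

Throughout, $\kappa_*=1+\max_{a,a'}\kappa_{aa'}$, and $n$ is sufficiently large.

\subsection*{Proof of Proposition \ref{prop:alg}}

\begin{lemma}\label{lem:round}
The output $\hat x$ of Algorithm~\ref{alg:round} is stratified, has mean $z$, and satisfies $\E\exp\{v^\top(\hat x-z)\}\le\exp(\|v\|^2)$ for all $v$. For any assignment $x$, the expected number of coordinates in which $\hat x$ and $x$ differ is $(n-x^\top z)/2$.
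\end{lemma}

\begin{proof}
Step 1 preserves the stratum sums and leaves at most one fractional coordinate in each stratum. That coordinate must be zero, because the others are integers, so $\hat x$ is stratified. Every step preserves the mean, which also gives the last claim.

Suppose that $v\ge0$ or $v\le0$ coordinatewise. Along each move of Step 1, the product $\prod_i(\cosh v_i+z_i\sinh v_i)$ is a concave function of $s$, so it is a supermartingale. Hence
\[
\E e^{v^\top\hat x}\le\prod_i(\cosh v_i+z_i\sinh v_i)\le e^{v^\top z+\|v\|^2/2}
\]
by Hoeffding's lemma. For general $v$, separate the positive and negative coordinates and apply the Cauchy--Schwarz inequality.
\end{proof}

By Lemma~\ref{lem:round}, the rounding error has covariance at most $2I$. The vectors $z^k$ are orthogonal and $\|z^k\|^2\le n$, so $N^{-1}\sum_kz^k(z^k)^\top\preceq(n/N)I$. Adding the two bounds gives the claim on $\Sigma$. The random sign gives $\E x=0$. \qed

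\subsection*{Proof of Proposition \ref{prop:chaos}}

The expected degrees are bounded. Hence, for each $r$, finitely many tree types of radius $r$ cover all but an arbitrarily small expected fraction of the users. Local balance therefore implies
\begin{equation}\label{eq:Ir}
I_r(W,x):=n^{-1}\sum_{\tau\text{ of radius }r}|x^\top f_\tau(W)|\to0\quad\text{in probability}.
\end{equation}
Put $t_0=\min\{t,1/(4\kappa_*)\}$. Define $\theta\in(0,1]$ and $\eta>0$ by $t=t_0^\theta$ and $(5\eta)^\theta=\eps/2$. In Steps 1 and 2, $W'$ is a $t_0$-perturbation of $W$.

\paragraph{Step 1: the shared graph.}
Let $H,A,A'$ be independent graphs with independent edges. For a pair with model probability $p$, the edge probability is $t_0p/(1-p+t_0p)$ in $H$, and $(1-t_0)p$ in each of $A$ and $A'$. The edge is absent from $H\cup A$ with probability $1-p$. It is absent from both $H\cup A$ and $H\cup A'$ with probability $(1-p)(1-p+t_0p)$. We may therefore take $W=H\cup A$ and $W'=H\cup A'$. Given $(W,x)$, the graph $H$ keeps each edge of $W$ independently, with a probability that depends only on $n$ and the blocks of its endpoints.

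The edge probabilities of $H$ are at most $1/(2n)$, so $H$ is subcritical. Choose $\ell$ such that whp all but $\eta n/2$ vertices lie in tree components of $H$ with at most $\ell$ vertices. Let $\mathcal T$ be the finite set of isomorphism classes of rooted, block-marked trees with at most $\ell$ vertices. For $\alpha\in\mathcal T$, let $O_\alpha$ be the set of $i$ whose component in $H$, rooted at $i$, is in class $\alpha$. Put $g_{\alpha,i}=\PP(i\in O_\alpha\mid W)$. For given $n$, this number depends only on the type of the $\ell$-neighborhood of $i$ in $W$. Hence $|x^\top g_\alpha|\le nI_\ell(W,x)$.

Let $\mathcal A_n$ consist of the pairs $(W,x)$ with
\[
m\le\kappa_*n,\qquad|\mathcal T|\,I_\ell(W,x)\le\eta,\qquad\sum_\alpha\one^\top g_\alpha\ge(1-\eta)n.
\]
This set is invariant under relabeling. By \eqref{eq:Ir} and the choice of $\ell$, it contains $(W,x)$ whp. Let $\tilde x$ equal $x$ if $(W,x)\in\mathcal A_n$ and $0$ otherwise, and define $\tilde x'$ in the same way.

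Changing one edge of $H$ changes the membership of at most $2\ell$ vertices in the sets $O_\alpha$. Condition on $(W,x)\in\mathcal A_n$ and apply the bounded differences inequality to the at most $\kappa_*n$ edges of $W$. It follows that, outside an event of probability $e^{-c_1n}$, either $\tilde x=0$ or
\begin{equation}\label{eq:orbits}
\sum_\alpha\Big|\sum_{i\in O_\alpha}\tilde x_i\Big|\le2\eta n\quad\text{and}\quad\sum_\alpha|O_\alpha|\ge(1-2\eta)n.
\end{equation}

\paragraph{Step 2: permuting the small trees.}
Given $H$, let $\pi$ be an independent uniform element of the group of block-preserving automorphisms of $H$ that fix every vertex outside $\bigcup_\alpha O_\alpha$. Conditionally on $H$, the vectors $\tilde x$ and $\tilde x'$ are independent, and label invariance shows that the law of $\tilde x'$ is invariant under this group. So $\tilde x^\top\tilde x'$ has the same law as $\tilde x^\top(\pi\tilde x')$.

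Fix $H,\tilde x,\tilde x'$ satisfying \eqref{eq:orbits}. The group acts transitively on each $O_\alpha$, so averaging over $\pi$ replaces $\tilde x'$ by its mean on each $O_\alpha$. Thus $|\E_\pi\,\tilde x^\top(\pi\tilde x')|\le4\eta n$. Reveal $\pi$ one component at a time. Two possible outcomes of a step can be coupled so that the completed permutations differ on at most two components. The martingale differences are therefore at most $4\ell$, and Azuma's inequality bounds the probability of a deviation $\eta n$ by $2\exp\{-\eta^2n/(32\ell^2)\}$. Altogether, for some $c_2>0$,
\begin{equation}\label{eq:strong}
\PP(|\tilde x^\top\tilde x'|\ge5\eta n)\le e^{-c_2n}.
\end{equation}

\paragraph{Step 3: from $t_0$ to $t$.}
Let $k$ be the largest even integer with $(5\eta)^k\ge e^{-c_2n}$, so that $k\ge c_3n$ for some $c_3>0$. Let $M(s)=\E(\tilde x^\top\tilde x'/n)^k$ when $W'$ is an $s$-perturbation of $W$. By \eqref{eq:strong}, $M(t_0)\le2(5\eta)^k$.

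For $I=(i_1,\ldots,i_k)$, put $F_I(W)=\E(\tilde x_{i_1}\cdots\tilde x_{i_k}\mid W)$. Then $M(s)=n^{-k}\sum_I\E\{F_I(W)F_I(W')\}$. Expand each $F_I$ in the orthonormal basis formed by products of standardized edge indicators. A product of $j$ indicators is an eigenfunction of the $s$-perturbation with eigenvalue $s^j$. Hence
\[
M(s)=\sum_{j\ge0}\omega_js^j,\qquad\omega_j\ge0,\qquad\sum_j\omega_j\le1.
\]
Jensen's inequality gives $M(t)=M(t_0^\theta)\le M(t_0)^\theta\le2(\eps/2)^k$. By Markov's inequality, a $t$-perturbation satisfies $\PP(|\tilde x^\top\tilde x'|\ge\eps n)\le2^{1-k}$. \qed

\subsection*{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:eff}}

Call a measure $\nu$ on assignments, of total mass at most one, \emph{$(\eps,c)$-spread} if
\[
\nu\{x:v^\top x\ge\eps n\}\le e^{-cn}\qquad\text{for every }v\in[-1,1]^n.
\]
Any measure dominated by a spread measure is also spread.

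\begin{lemma}\label{lem:spread}
In the setting of Proposition~\ref{prop:chaos}, for all $t,\eps\in(0,1)$ there are $c>0$ and sets $\mathcal A_n$, with $(W',x')\in\mathcal A_n$ whp, such that the measure $\nu_W=\PP\{x'\in\cdot\,,\ (W',x')\in\mathcal A_n\mid W\}$ is $(\eps,c)$-spread whp.
\end{lemma}

\begin{proof}
Two independent $t$-perturbations of $W$ are $t^2$-perturbations of each other. Apply Proposition~\ref{prop:chaos} with $t^2$ and $\eps^2/2$. By Markov's inequality there is $c'>0$ such that whp
\[
(\nu_W\otimes\nu_W)\{x^\top x'\ge\eps^2n/2\}\le e^{-c'n}.
\]
Fix such a $W$ and any $v\in[-1,1]^n$, and suppose that $B=\{x:v^\top x\ge\eps n\}$ has positive measure. The mean $z$ of $\nu_W$ conditioned on $B$ satisfies $v^\top z\ge\eps n$, so $\|z\|^2\ge\eps^2n$. The inner product of two independent draws from this conditional law has mean $\|z\|^2$ and is at most $n$. It is therefore at least $\eps^2n/2$ with probability at least $\eps^2/2$. Hence $\nu_W(B)^2\le2\eps^{-2}e^{-c'n}$.
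\end{proof}

Let $g$ be a standard Gaussian vector in $\R^n$. We use two classical facts \citep[Chapter 3]{lt}, with absolute constants $C_0$ and $C_1$.
\begin{itemize}
\item If $C$ is a closed symmetric convex set with $\PP(g\in C)\ge1/2$, then its gauge satisfies $\E\|g\|_C\le C_0$.
\item (Sudakov's inequality.) A bounded set $T\subset\R^n$ has a Euclidean $s$-net whose cardinality has logarithm at most $C_1(\E\sup_{v\in T}v^\top g)^2/s^2$.
\end{itemize}

\begin{lemma}\label{lem:geom}
For $\eps\in(0,1/3)$ and $c>0$ there are $L,\delta>0$ with the following property. Let $\nu$ be $(\eps,c)$-spread, let $U$ be a subspace of dimension at most $\delta n$, and let $C$ be a closed symmetric convex set with $\PP(g\in C)\ge1/2$. Then, for all $x$ outside a set of $\nu$-measure at most $e^{-cn/2}$, there is
\[
z\in[-1,1]^n\cap U^\perp\cap LC\qquad\text{with}\qquad x^\top z\ge(1-3\eps)n.
\]
\end{lemma}

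\begin{proof}
Let $h_C(v)=\sup_{z\in C}v^\top z\ge0$. The minimax theorem, with $z$ ranging over the compact cube, gives
\[
\max\{x^\top z:z\in[-1,1]^n\cap U^\perp\cap LC\}=\inf_{u\in U,\ v\in\R^n}\{\|x-u-v\|_1+Lh_C(v)\}.
\]
Suppose that this value is less than $(1-3\eps)n$. Then $\|x-u-v\|_1<(1-3\eps)n$ for some $u\in U$ and some $v$ in $T=\{v:h_C(v)\le n/L\}$.

We have $\E\sup_{v\in T}v^\top g=(n/L)\E\|g\|_C\le C_0n/L$. So $T$ has a Euclidean $\eps\sqrt n$-net $T_0$ with $\log|T_0|\le C_1C_0^2n/(\eps L)^2$. This is also an $\eps n$-net in $\ell_1$. Hence $\|x-w\|_1<(1-2\eps)n$ for some $v_0\in T_0$ and $w\in v_0+U$. In particular $\|w\|_1\le2n$.

For each $v_0$, the set $\{w\in v_0+U:\|w\|_1\le2n\}$ has an $\eps n$-net in $\ell_1$ of size at most $(9/\eps)^{\delta n}$, by comparison of volumes. For large $L$ and small $\delta$, the union of these nets has at most $e^{cn/2}$ points, and it does not depend on $x$. One of its points $w_0$ satisfies $\|x-w_0\|_1<(1-\eps)n$.

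Truncate the coordinates of $w_0$ to $[-1,1]$, and call the result $\bar w$. Then $n-x^\top\bar w=\|x-\bar w\|_1\le\|x-w_0\|_1$, so $x^\top\bar w>\eps n$. A union bound over the points $w_0$ finishes the proof.
\end{proof}

The next lemma follows the argument by which \citet{dgln} pass from convex sets of large Gaussian measure to sub-Gaussian distributions.

\begin{lemma}\label{lem:design}
For $\eps\in(0,1/3)$ and $c>0$ there is $K$ with the following property. Let $\nu$ be $(\eps,c)$-spread, with total mass at least $1/2$ and support $X$. For every partition into at most $n/K$ strata, there is a $K$-robust design all of whose assignments are stratified and lie within Hamming distance $3\eps n$ of $X\cup(-X)$.
\end{lemma}

\begin{proof}
Take $L,\delta$ from Lemma~\ref{lem:geom}, and put $K=\max(8L^2+4,1/\delta)$. Let $U$ be spanned by the indicators of the strata, and consider the compact set
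\[
Z=\Big\{z\in[-1,1]^n\cap U^\perp:\max_{x\in X}x^\top z\ge(1-3\eps)n\Big\}.
\]
Let $\psi$ be a finite convex combination of functions $z\mapsto\cosh(v^\top z)-1$. It is convex, even and nonnegative, and $\psi(0)=0$. By Markov's inequality, $C=\{z:\psi(Lz)\le2\E\psi(Lg)\}$ has Gaussian measure at least $1/2$. Lemma~\ref{lem:geom} gives a point $z\in Z\cap LC$, and then
\[
\psi(z)\le2\E\psi(Lg)\le\E\psi(2Lg).
\]
By the minimax theorem, for any finite set of vectors $v$ there is a probability measure $\xi$ on $Z$ such that
\[
\int\cosh(v^\top z)\,d\xi(z)\le\E\cosh(2Lv^\top g)=\exp(2L^2\|v\|^2)
\]
for each of them. By weak compactness, one $\xi$ works for all $v\in\R^n$.

Draw $z$ from $\xi$, round it by Algorithm~\ref{alg:round}, and multiply by a uniform random sign. By Lemma~\ref{lem:round}, the result $\hat x$ is stratified and $\E\cosh(v^\top\hat x)\le e^{a}$, where $a=(2L^2+1)\|v\|^2$. Its expected distance from $X\cup(-X)$ is at most $3\eps n/2$. So the event $B$ that this distance is at most $3\eps n$ has probability at least $1/2$. Conditioned on $B$, the law of $\hat x$ is still symmetric, and
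\[
\E(e^{v^\top\hat x}\mid B)=1+\E\{\cosh(v^\top\hat x)-1\mid B\}\le1+2(e^a-1)\le e^{2a}.
\]
This conditional law is the required design.
\end{proof}

We now prove Theorem~\ref{thm:main}. Clearly (iii) implies (i). A design as in (i) is a locally balanced rule, because $\E\{(x^\top f_\tau/n)^2\mid W\}\le\lambda_{\max}(\Sigma)/n$. So (i) implies (ii).

Assume (ii) and fix $\eps>0$. Take a rule as in (ii), and make it label-invariant. Take $\eta<1$ from \eqref{eq:stable} and put $t=1-\eta/(2\kappa_*)$. A $t$-perturbation $W'$ then differs from $W$ in at most $\eta n$ edges whp. Let $x'$ be the output of the rule on $W'$, and apply Lemma~\ref{lem:spread} with accuracy $\eta/3$. Let $\nu$ be the conditional law of $x'$ given $W$, restricted to the event
\begin{equation}\label{eq:good}
(W',x')\in\mathcal A_n,\quad W'\in\mathcal G_n,\quad\Phi(W',x')\le\phi_n+\eps,\quad W,W'\text{ differ in at most }\eta n\text{ edges}.
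\end{equation}
This event holds whp. So whp $W\in\mathcal G_n$, and $\nu$ is $(\eta/3,c)$-spread with mass at least $1/2$. Apply Lemma~\ref{lem:design}. Each assignment $x$ of the resulting design is within distance $\eta n$ of $\pm x'$ for some pair $(W',x')$ satisfying \eqref{eq:good}. By \eqref{eq:stable}, $\Phi(W,x)\le\phi_n+2\eps$. This proves (iii). \qed

\medskip
For Proposition~\ref{prop:eff}, choose $\eta$ and $t$ in the same way. Apply Lemma~\ref{lem:spread} with accuracy $\eps\eta/3$, and use the event \eqref{eq:good} with $\phi_n$ in place of $\phi_n+\eps$. Let $\delta$ be half of the constant in Lemma~\ref{lem:geom}. Given $W$, the vector $x^k$ is independent of the subspace $U$ spanned by the stratum indicators and $z^1,\ldots,z^{k-1}$. Apply Lemma~\ref{lem:geom} with $C=\R^n$. With probability $1-o(1)$, uniformly in $k$, the $k$th perturbation satisfies \eqref{eq:good} and $(x^k)^\top z^k\ge(1-\eps\eta)n$. In that case, by Lemma~\ref{lem:round} and Markov's inequality, the rounding of $z^k$ differs from $x^k$ in more than $\eta n$ coordinates with probability at most $\eps/2$. The claim follows from \eqref{eq:stable}. \qed

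\subsection*{Proof of Proposition \ref{prop:gibbs}}

We use the interpolation method for sparse graphs \citep{franz,bgt}. It shows that joining two independent halves of a network does not lower the free energy. We prove that the gain would be of order $n$ if the halves had opposite local imbalances. Since the free energy per user converges, no such imbalance can exist.

Fix a type $\tau$ of radius $r$, and write $f=f_\tau$. We may assume that $\tau$ is a tree, since otherwise $\E(\one^\top f)=O(1)$. Adding an edge changes at most a bounded number $\Lambda=\Lambda(\tau)$ of coordinates of $f$. Indeed, an affected user is joined to an endpoint of the edge by a path of length less than $r$, all of whose vertices have degree at most the largest degree in $\tau$. For $n$ divisible by $q$, put
\[
F_n(h)=n^{-1}\E\log\sum_x\exp\{-b\,x^\top Wx/2+h\,x^\top f(W)\}.
\]
This is an even function of $h$.

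\paragraph{Step 1: interpolation.}
Let $n=n_1+n_2$, where $n_1$ and $n_2$ are multiples of $q$ larger than $\kappa_*$. Split the users into two parts of these sizes, each meeting all blocks equally. Put $s_i=\sqrt{n_2/n_1}$ on the first part and $s_i=-\sqrt{n_1/n_2}$ on the second. Then $s$ sums to zero on every block, and $\sum_is_i^2=n$. For $u\in[0,1]$, let $W$ have independent edges with probabilities
\[
p_{ij}(u)=\kappa_{a(i)a(j)}(1+us_is_j)/n.
\]
At $u=0$ this is the block model on $n$ users. At $u=1$ it is the disjoint union of block models on $n_1$ and $n_2$ users. Define
\[
\mathcal Z(W)=\sum_x\exp\Big\{-b\,x^\top Wx/2+h\sum_is_ix_if_i(W)\Big\},\qquad\Psi(u,h)=n^{-1}\E\log\mathcal Z(W).
\]
We take $h\in[0,1]$, and allow $h>0$ only when $n_1=n_2$, in which case $s_i=\pm1$. Let $\langle\cdot\rangle$ denote the average over independent draws $x,x^1,x^2,\ldots$ from the Gibbs measure with partition function $\mathcal Z(W)$. Implied constants do not depend on $n_1,n_2,u,h$.

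Differentiating in $u$ gives
\[
\partial_u\Psi=\frac1{n^2}\sum_{i<j}\kappa_{a(i)a(j)}s_is_j\,\E\{\log\mathcal Z(W+ij)-\log\mathcal Z(W-ij)\}.
\]
The difference in braces is bounded. When $w_{ij}=0$ it equals
\[
\log\cosh b+\log\{1-\tanh(b)\langle x_ix_j\rangle\}+O(h).
\]
Using this expression also when $w_{ij}=1$, and including the diagonal terms, changes $\partial_u\Psi$ by $O(1/n)$. This follows from $\sum_{i,j}(|s_is_j|+s_i^2s_j^2)\le2n^2$ and $\sum_is_i^2=n$. The term $\log\cosh b$ contributes zero, because $s$ sums to zero on blocks. Expanding the logarithm, we obtain
\begin{equation}\label{eq:deriv}
\partial_u\Psi=-J(u,h)+O(h+1/n),\qquad J=\sum_{k\ge1}\frac{\tanh^kb}{2k}\,\E\langle Q_k^\top\kappa Q_k\rangle\ge0,
\end{equation}
where $Q_k\in\R^q$ has entries $Q_k(a)=n^{-1}\sum_{i:a(i)=a}s_ix_i^1\cdots x_i^k$.

At $h=0$ this gives $nF_n(0)\ge n_1F_{n_1}(0)+n_2F_{n_2}(0)-O(1)$. The sequence $F_n(0)$ is bounded, so it converges by Fekete's lemma. From now on $n_1=n_2=n/2$. Then
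\begin{equation}\label{eq:ends}
\Psi(1,h)=F_{n/2}(h),\qquad\sup_u\Psi(u,0)\le F_n(0)+O(1/n)=F_{n/2}(0)+o(1).
\end{equation}

\paragraph{Step 2: an imbalance forces a gain.}

\begin{lemma}\label{lem:gain}
For every $\eta>0$ there is $\gamma>0$ such that $|\partial_h\Psi(u,h)|<\eta$ whenever $h\le\gamma$, $n\ge1/\gamma$ and $J(u,h)\le\gamma$.
\end{lemma}

\begin{proof}
Consider any sequence of parameters with $n\to\infty$, $h\to0$ and $J\to0$. We must show that
\[
\partial_h\Psi=n^{-1}\E\sum_is_if_i\langle x_i\rangle\to0.
\]
Since $\kappa$ is positive definite, $\E\langle Q_k(a)^2\rangle\to0$ for all $k\ge1$ and all $a$. Also $Q_0=0$.

Let $T$ be a block-marked tree on $\{0,\ldots,p\}$ with root $0$. An embedding of $T$ is an injective, block-preserving map $\iota$ from its vertices to the users. Let $N_T(i)$ count the embeddings with $\iota(0)=i$ and $\iota(T)\subset W$. We first show that
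\begin{equation}\label{eq:tree}
n^{-1}\E\sum_is_iN_T(i)\langle x_i\rangle=n^{-1}\sum_\iota s_{\iota(0)}\prod_{jk\in T}p_{\iota(j)\iota(k)}(u)\;\E\langle x_{\iota(0)}\rangle_{W\cup\iota(T)}\to0.
\end{equation}
The subscript indicates the network that defines the Gibbs measure, and the equality follows from independence of the edges. The weights multiplying the last expectation have bounded total absolute value.

Except with probability $O(1/n)$, $W$ contains no edge of $\iota(T)$. In that case
\[
\langle x_{\iota(0)}\rangle_{W\cup\iota(T)}=\frac{\langle x_{\iota(0)}G_\iota\rangle}{\langle G_\iota\rangle}+O(h),\qquad G_\iota=\prod_{jk\in T}\{1-\tanh(b)\,x_{\iota(j)}x_{\iota(k)}\}.
\]
The denominator lies in $[(1-\tanh b)^p,2^p]$, and on this interval the reciprocal is a uniform limit of polynomials. Up to an arbitrarily small uniform error, the ratio is therefore a fixed finite linear combination of terms
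\[
\Big\langle\prod_{j=0}^p\prod_{l\in A_j}x^l_{\iota(j)}\Big\rangle,
\]
where $A_0,\ldots,A_p$ are finite sets of indices.

Insert one such term in \eqref{eq:tree}, and drop the injectivity of $\iota$ at a cost of $O(1/n)$. Expand $s_{\iota(0)}\prod_{jk\in T}(1+us_{\iota(j)}s_{\iota(k)})$ into monomials in the $s_{\iota(j)}$. Each monomial has odd total degree, so some vertex $j$ has an odd exponent. Inside the bracket, the sum over $\iota$ factorizes into $p+1$ normalized sums over blocks, each of absolute value at most one. The factor belonging to $j$ has the law of $Q_{|A_j|}(a)$, where $a$ is the block of $j$. It tends to zero in mean square, which proves \eqref{eq:tree}.

It remains to approximate $f$ by tree counts. For an embedding $\iota$ of $\tau$, let $e(\iota)$ be the number of edges of $W$ outside $\iota(\tau)$ that touch the image of a vertex of depth less than $r$. Then
\[
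f_i=|\mathrm{Aut}(\tau)|^{-1}\sum_{\iota:\ \iota(0)=i,\ \iota(\tau)\subset W}1\{e(\iota)=0\}.
\]
By Bonferroni's inequalities, $1\{e=0\}$ differs from $\sum_{k<k_0}(-1)^k\binom ek$ by at most $\binom e{k_0}$. All edge probabilities are at most $2\kappa_*/n$. If $\tau$ has $|\tau|$ vertices, the expected error in $f_i$ is therefore at most
\[
(2\kappa_*)^{|\tau|}(2\kappa_*|\tau|)^{k_0}/k_0!,
\]
which tends to zero as $k_0\to\infty$. The sum $\sum_\iota\binom{e(\iota)}k$ counts copies of $\tau$ with $k$ further edges attached at vertices of depth less than $r$. The copies that contain a cycle have expected number $O(1/n)$. The others give a fixed linear combination of counts $N_T(i)$. The lemma now follows from \eqref{eq:tree}.
\end{proof}

\paragraph{Step 3: conclusion.}
Fix $\eta>0$ and take $\gamma$ from Lemma~\ref{lem:gain}. Fix $h\in(0,\gamma/4]$ so small that the error term in \eqref{eq:deriv} is at most $\gamma/2$ for large $n$. We claim that, for large $n$,
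\begin{equation}\label{eq:flat}
F_{n/2}(h)-F_{n/2}(0)<2\eta h.
\end{equation}
Put $\Delta(u)=\Psi(u,h)-F_{n/2}(0)$, and suppose on the contrary that $\Delta(1)\ge2\eta h$. At any $u$ with $\Delta(u)\ge2\eta h$, \eqref{eq:ends} gives $\Psi(u,h)-\Psi(u,0)\ge\eta h$. Convexity in $h$ then gives $\partial_h\Psi(u,h)\ge\eta$. By Lemma~\ref{lem:gain}, $J(u,h)>\gamma$, and so $\Delta'(u)\le-\gamma/2$ by \eqref{eq:deriv}.

Consequently, as $u$ decreases from $1$ to $0$, the function $\Delta$ stays above $2\eta h$ and increases at rate at least $\gamma/2$. Thus $\Delta(0)\ge\gamma/2$. However, $|\partial_h\Psi|\le1$ and \eqref{eq:ends} give $\Delta(0)\le h+o(1)\le\gamma/4+o(1)$. This contradiction proves \eqref{eq:flat}.

One edge changes the logarithm in the definition of $F_n$ by at most $b+\Lambda$. By the Efron--Stein inequality, this logarithm has variance $O(n)$. So \eqref{eq:flat} shows that the rule of the proposition satisfies $\E\{\exp(\pm h\,x^\top f)\mid W\}\le e^{3\eta hn}$ whp. By Markov's inequality, $\PP(|x^\top f|\ge4\eta n\mid W)\le2e^{-\eta hn}$ whp. Since $\eta$ and $\tau$ are arbitrary, the rule is locally balanced. \qed

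\subsection*{Proofs of Theorem \ref{thm:cut} and Corollary \ref{cor}}

First consider a block model as in Proposition~\ref{prop:gibbs}. Let $\Phi=x^\top Wx/n$ and $\phi_n=\E\min_x\Phi$. By the Efron--Stein inequality, $\min_x\Phi-\phi_n\to0$ in probability. Under the rule of Proposition~\ref{prop:gibbs},
\[
\PP\{\Phi(W,x)\ge\min_{x'}\Phi(W,x')+\eps\mid W\}\le2^ne^{-b\eps n/2},
\]
which tends to zero for large $b$. So condition (ii) of Theorem~\ref{thm:main} holds along multiples of $q$. Condition (iii) is then the conclusion of Theorem~\ref{thm:cut} for this model. We reduce the general case to finitely many such models. For matrices, $\|\cdot\|_1$ denotes the sum of the absolute values of the entries.

\begin{lemma}\label{lem:approx}
For $D,\eta>0$ there are $q$ and a finite set $\mathcal K$ of positive definite $q\times q$ matrices with nonnegative entries, with the following property. For large $n$ and every $P\in\mathcal P_n(D)$, there are $\kappa\in\mathcal K$ and $q$ disjoint blocks of size $\lfloor n/q\rfloor$ such that $\|P-P^\circ\|_1\le\eta n$. Here $P^\circ$ has entries $\kappa_{a(i)a(j)}/n'$ on the $n'=q\lfloor n/q\rfloor$ users in the blocks, and zeros elsewhere.
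\end{lemma}

\begin{proof}
Let $\zeta>0$ be small. Removing the eigenvalues of $P$ below $\zeta$ changes $P$ by at most $\sqrt{\zeta D}$ in Frobenius norm, and hence by at most $n\sqrt{\zeta D}$ in $\|\cdot\|_1$. The remaining matrix has entries $u_i^\top u_j/n$, where the $u_i$ have dimension at most $D/\zeta$ and $n^{-1}\sum_i\|u_i\|^2\le D$.

Replace $u_i$ by zero if $\|u_i\|>1/\zeta$, and otherwise by the nearest point of a fixed finite $\zeta$-net of the ball of radius $1/\zeta$. The average displacement is at most $\zeta(D+1)$, so the matrix changes by at most $n\zeta(D+1)(2\sqrt D+\zeta)$. The users now fall into $q_0=q_0(D,\zeta)$ classes, and the entries are at most $\zeta^{-2}/n$ in absolute value.

List the users class by class, and cut the list into $q$ blocks of size $\lfloor n/q\rfloor$, with fewer than $q$ users left over. At most $q_0$ blocks meet more than one class. Take $\zeta$ small and then $q$ large. We obtain $\|P-\hat P\|_1\le\eta n/3$ for a matrix $\hat P$ that is constant on each pair of blocks and zero elsewhere.

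Let $\bar P$ be obtained by averaging $P$ over each pair of blocks and setting the other entries to zero. This operation is a contraction in $\|\cdot\|_1$ and fixes $\hat P$, so $\|P-\bar P\|_1\le2\eta n/3$. The entries of $\bar P$ have the form $\bar\kappa_{a(i)a(j)}/n'$, where $\bar\kappa$ is positive semidefinite with entries in $[0,qD]$. The set of such matrices is compact, and adding a small multiple of the identity makes each of them positive definite. So a finite set $\mathcal K$ approximates all of them within $\eta/3$ entrywise.
\end{proof}

Apply Lemma~\ref{lem:approx} with $\eta=\eps/8$. Couple $W$ with a network $W^\circ$ drawn from $P^\circ$, independently and optimally for each pair. They differ in at most $\eta n$ edges whp, uniformly in $P$. On this event $|x^\top Wx-x^\top W^\circ x|\le\eps n/4$ for every $x$.

Since $\mathcal K$ is finite, the block model case with accuracy $\eps/2$ holds for $W^\circ$ with a single constant $K_0$, uniformly in $P$. Put $K=2\max(K_0,q)$. Given at most $n/K$ strata, restrict them to the $n'$ users in the blocks and take the $K_0$-robust design. Extend each assignment to the remaining users, one at a time, so that it stays stratified, and multiply by a uniform random sign. The vector of added coordinates is symmetric and has squared norm at most $q$, so it is $q$-robust. By the Cauchy--Schwarz inequality, the full design is $K$-robust. Its assignments are within $\eps n/2+2(\eps n/4)=\eps n$ of the minimum for $W$. This proves Theorem~\ref{thm:cut}. \qed

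\medskip
For the corollary, every expected degree is at most $\lambda_{\max}(P)\sqrt n\le D\sqrt n$. So $d_{\max}\le n^{3/4}$ whp, and the degree stratification has $o(n)$ strata. Apply Theorem~\ref{thm:cut} to this stratification with accuracy $\eps'$. Let $S=2m-\rho\min_{x'}x'^\top Wx'$. The minimum is nonpositive, so $S\ge2n/D$. By \eqref{eq:V}, every assignment has $\sigma^2/V\le S$. By \eqref{eq:V} and \eqref{eq:bal}, the assignments of our design have
\[
\sigma^2/V\ge S-\eps'n-d_{\max}^2/(2m)\ge S\{1-\eps'D/2-o(1)\},
\]
uniformly in $\rho$. Taking $\eps'$ small completes the proof. \qed

\end{document}
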